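\documentclass[12pt]{article}
\usepackage{natbib,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Minimax Estimation and Identification of Individual Coefficients in High-Dimensional Varying Coefficient Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a varying coefficient model with $p$ covariates, in which $p_1$ coefficients are functions of smoothness $d>1/2$, $p_2$ are constants and the others vanish. The positions are unknown and the nonzero coefficients may be arbitrarily small. The covariates are bounded, and their second moment matrix given the index is well conditioned but unknown. For $\log p=n^{o(1)}$ we find the minimax rate for one constant coefficient, up to a factor $n^{o(1)}$, for every value of $p_1$. The varying coefficients contribute the term $p_1m^{-1/2}(m/n)^d$, where $m$ is the median of $p_1$, $n^{1-1/(2d)}$ and $p$. This is polynomially smaller than the remainder in the theory of debiased estimators. The same term governs the estimation of one varying coefficient and, for $d\ge 9/8$, the signal needed to decide whether a given coefficient is zero, constant or varying. The lower bound rests on a selection effect that an unknown design can imitate while remaining well conditioned.

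\textbf{keywords:} Constant coefficient identification; Minimax rate; Moment matching; Semivarying coefficient models; Unknown design.
\end{abstract}

\section{Introduction}
Suppose that independent and identically distributed observations $(X_i,t_i,Y_i)$ follow the varying coefficient model \citep{ht93}
\begin{equation}\label{eqn:model}
Y_i=\sum_{j=1}^pX_{ij}\beta_{0j}(t_i)+\epsilon_i,\qquad i=1,\ldots,n,
\end{equation}
with $t_i\in[0,1]$. At most $p_1$ coefficients vary with $t$, at most $s=p_1+p_2$ are nonzero, and we do not know which. We ask how much can be learned about one given coefficient when nothing is assumed about the sizes of the others.

Variable selection in (\ref{eqn:model}) was studied by \cite{wlh08} and \cite{whl11}. \cite{lian10} introduced a double penalty that identifies zero and constant coefficients together when $p\gg n$, and obtained the oracle property for the constant ones. Such results, including recent ones \citep{lu26}, go through exact recovery of the model. They therefore need all nonzero coefficients to be large, and they do not hold uniformly in the parameters \citep{lp08}. \cite{kp15} studied minimax estimation without this requirement, but for the whole vector $\beta_0$. The varying coefficients contribute $p_1n^{-2d/(2d+1)}$ to its squared error, where $d$ is their smoothness.

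Uniform results for a single coefficient have come from debiasing \citep{zz14,jm14}. This method was extended to groups by \cite{mz16}, to additive models by \cite{gmw21}, and to varying coefficients by \cite{honda21} and \cite{dk21}. Its remainder is a product of two errors. With $K\asymp n^{1/(2d+1)}$ basis functions per coefficient, the usual bound is of order $p_1K/n=p_1n^{-2d/(2d+1)}$, even if approximation errors are ignored. In sparse linear models the corresponding remainder is optimal \citep{cg17}. A squared estimation error is also unavoidable when the nuisance class is known only through its error rates \citep{gu26}. As far as we know, the optimal rate in (\ref{eqn:model}) has not been determined.

We show that the answer is governed by
\begin{equation}\label{eqn:r}
r_n=\frac{p_1}{\sqrt m}\Big(\frac mn\Big)^{d},\qquad m=\mbox{median}\{p_1,\;n^{1-1/(2d)},\;p\}.
\end{equation}
First, the minimax rate for a constant coefficient is $n^{-1/2}+r_n$, plus the term $p_2/n$ familiar from linear models when $p\gg n$. This covers all $p_1$, up to the point where consistent estimation becomes impossible. Second, the minimax rate for one varying coefficient is $n^{-d/(2d+1)}+r_n$. Third, for $d\ge9/8$, the signal needed to recognize a coefficient as nonzero, or as varying, is $n^{-2d/(4d+1)}+r_n$. The last two results assume $p_2\le p_1$. All three are exact up to factors $n^{o(1)}$ and assume $\log p=n^{o(1)}$.

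The upper bounds combine the balancing weights of \cite{zz14} and \cite{jm14} with a comparison of candidate models in pairs, an idea used by \cite{cl04} for linear functionals over unions of convex sets. The main new step is the lower bound in the range $r_n\gg n^{-1/2}$. It uses priors that couple the regression function with the design, as in \cite{robins09}, and moment matching, as in \cite{lns99}. The polynomial extrapolation of cell probabilities to zero follows \cite{wy19}; see also \cite{zeng24}. The cost of an unknown design in other functional problems was studied by \cite{kv18} and \cite{al26}. To these tools we add a Gaussian identity that hides a dense perturbation even in the presence of sparse coefficients that depend on the design.

Section 2 defines the estimator and Section 3 states the results. Section 4 constructs the least favorable priors. Section 5 works out an example, and Section 6 lists what remains open. All proofs are in the Appendix.

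\section{Estimation with double balancing}
The numbers $p$, $p_1$ and $p_2$ depend on $n$, with $1\le p_1\le s\le p$, while $d>1/2$ is fixed. Put
\[L=\log(np),\qquad N=n/L^5,\qquad d'=\lceil d\rceil .\]
We write $\|\cdot\|$ for the Euclidean, $L_2[0,1]$ and operator norms, and $\|\beta_j\|_c=\|\beta_j-\int\beta_j\|$ for the distance to the constants. Let $\mathcal B$ be the set of $\beta=(\beta_1,\ldots,\beta_p)$ with at most $p_1$ nonconstant and at most $s$ nonzero components, each satisfying
\[|\beta_j(t)|\le1,\qquad |\beta_j^{(d'-1)}(t)-\beta_j^{(d'-1)}(t')|\le|t-t'|^{d-d'+1}.\]
The coefficient of interest is $\beta_{01}$.

We use the uniformly bounded orthonormal basis $\varphi_1\equiv1,\varphi_2,\ldots$ of Lemma \ref{lem:basis}. Its first $d'$ elements span the polynomials of degree less than $d'$. Divide $[0,1]$ into $J$ equal intervals $I$. We take $J=1$ for a constant coefficient. When $J>1$ we assume $p_2=0$, so that constant coefficients are counted among the $p_1$. Let $\varphi_{Ik}$ be $\varphi_k$ carried to $I$ by an affine change of variable, without renormalization, and zero outside $I$. Set
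\[Q=\lfloor N/(12mJ)\rfloor,\qquad K=JQ,\qquad \bar K=\lceil n^{1+3/(d-1/2)}\rceil .\]
Let $Z_I$ be the matrix with entries $X_{ij}\varphi_{Ik}(t_i)$. Its rows are the $n_I$ observations with $t_i\in I$, and its columns are the pairs $(j,k)$ with $j\le p$, $k\le\bar K$. Write $\langle a,a'\rangle_I=n_I^{-1}\sum_{t_i\in I}a_ia_i'$, with norm $\|\cdot\|_I$. For a set $A$ of columns, $u_A$ is the vector $u$ with its entries outside $A$ set to zero.

We say that $a$ \emph{balances $u$ on $A$} if $a$ and its imbalance $w=u-Z_I^Ta/n_I$ satisfy
\begin{equation}\label{eqn:balance}
\|a\|_I\le C_1\|u\|,\qquad w_A=0,\qquad\|w\|_\infty\le C_1\|u\|\sqrt{J/N}.
\end{equation}
Here $C_1$, and $C_2$ below, are sufficiently large constants. We always take the solution of smallest norm. With $[k]=\{1,\ldots,k\}$, define
\[
A_0=\left\{\begin{array}{ll}
{[p]\times[Q]}&\mbox{if }m=p,\\
{[p]\times\{1\}}&\mbox{if }m<p\le N/4\mbox{ and }J=1,\\
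\emptyset&\mbox{otherwise.}
\end{array}\right.
\]
Let $\mathcal S$ be the family of sets $S\subset[p]$ with $1\in S$ and $|S|\le2p_1+1$, and put $A(S)=A_0\cup(S\times[Q])$.

The weights are found in two rounds, for each $I$ and each $k\le d'$. In the first, $a_{Ik}$ balances the unit vector of column $(1,k)$ on $A_0$, leaving an imbalance $w_{Ik}$. In the second, for each $S\in\mathcal S$, $a_{IkS}$ balances $(w_{Ik})_{A(S)}$ on $A(S)$. The weights define linear maps from $R^n$ to piecewise polynomials,
\[Tx=\sum_I\sum_{k\le d'}\langle a_{Ik},x\rangle_I\,\varphi_{Ik},\qquad T_Sx=\sum_I\sum_{k\le d'}\langle a_{IkS},x\rangle_I\,\varphi_{Ik}.\]

Let $\gamma=\sqrt{p_1/m}$ if $m<p$, and $\gamma=0$ if $m=p$. The initial estimator $\tilde\beta$ is any element of $\mathcal B$ whose residuals $R_i=Y_i-X_i^T\tilde\beta(t_i)$ satisfy
\begin{equation}\label{eqn:con1}
\|T_SR\|\le C_2\gamma\sqrt{(J+p_1L)/n}\quad\mbox{for all }S\in\mathcal S.
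\end{equation}
When $J=1$ and $A_0=\emptyset$ we also require
\begin{equation}\label{eqn:con2}
\|(P_{A(S)\cup D}-P_{A(S)})R\|\le C_2\sqrt{sL}
\end{equation}
for all $S\in\mathcal S$ and all $D\subset[p]\times\{1\}$ with $|D|\le2p_2$. Here $P_A$ is the projection onto the columns in $A$. The set $\mathcal B$ is compact and the constraints are closed, so a measurable choice exists. With $\Pi$ the projection onto the span of the $\varphi_{Ik}$, $k\le d'$, the final estimator is
\begin{equation}\label{eqn:est}
\hat\beta_1=\Pi\tilde\beta_1+TR .
\end{equation}
It is set to zero if any of the objects above does not exist.

The gain over the usual analysis is easiest to see when $J=1$ and logarithms are ignored. The first round leaves an imbalance of length $\sqrt{K/n}$ on each coefficient. Multiplying it by an estimation error $\sqrt{K/n}$ gives the usual total $p_1K/n$. But the bias depends on each coefficient only through one known linear combination, and (\ref{eqn:con1}) controls these combinations at an average accuracy $n^{-1/2}$. The total is then $p_1\sqrt{K/n}\,(n^{-1/2}+K^{-d})$, which is smallest at $K=n^{1/(2d)}$.

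\section{Asymptotic results}
Fix a constant $\kappa\ge16$. We use the following conditions.
\begin{itemize}
\item[(c1)] $\max_j|X_{ij}|\le\kappa$, and the eigenvalues of $E(X_iX_i^T|t_i)$ lie in $[1/\kappa,\kappa]$.
\item[(c2)] $E\{\exp(u\epsilon_i)|X_i,t_i\}\le\exp(\kappa u^2)$ for all real $u$.
\item[(c3)] The density of $t_i$ takes values in $[1/\kappa,\kappa]$.
\item[(c4)] $\beta_0\in\mathcal B$.
\item[(c5)] $\log p\le n^{o(1)}$.
\end{itemize}
Let $\mathcal P_n$ be the class of distributions satisfying (c1)-(c4). Condition (c5) is assumed throughout. We impose no sparsity or smoothness on $E(X_iX_i^T|t_i)$, on its inverse, or on the projection of one covariate onto the others. The letter $C$ denotes constants depending only on $d$ and $\kappa$, and in the lower bounds also on $\eta$. All the lower bounds hold with standard normal errors independent of the covariates.

\begin{thm}\label{thm:const} (Constant coefficient) Let $\theta=\int\beta_{01}$.

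(a) The estimator $\hat\theta=\int\hat\beta_1$ with $J=1$, truncated to $[-1,1]$, satisfies
\[\sup_{\mathcal P_n}P\Big(|\hat\theta-\theta|>L^C\Big\{\frac1{\sqrt n}+r_n+\frac{p_2}n1(p>n/L^6)\Big\}\Big)\rightarrow0 .\]

(b) For every $\eta\in(0,1)$,
\[\liminf_n\,\inf_{\hat\theta}\,\sup P\Big(|\hat\theta-\theta|>n^{-\eta}\min\Big\{1,\frac1{\sqrt n}+r_n+\frac{p_2}n1(p\ge n^{1+\eta})\Big\}\Big)\ge\frac12,\]
where the infimum is over all estimators and the supremum is over the members of $\mathcal P_n$ for which $\beta_{01}$ is constant.
\end{thm}

Since $L^C=n^{o(1)}$, the two parts give the same exponent. The only exception is when $p=n^{1+o(1)}$ and $p_2/n$ is the largest of the three terms.

\begin{thm}\label{thm:vary} (Varying coefficient) Suppose $p_2\le p_1$. There is an estimator with
\[\sup_{\mathcal P_n}P\big(\|\hat\beta_1-\beta_{01}\|>L^C\{n^{-d/(2d+1)}+r_n\}\big)\rightarrow0 .\]
For every $\eta\in(0,1)$,
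\[\liminf_n\,\inf_{\hat\beta_1}\,\sup_{\mathcal P_n}P\big(\|\hat\beta_1-\beta_{01}\|>n^{-\eta}\min\{1,n^{-d/(2d+1)}+r_n\}\big)\ge1/2 .\]
\end{thm}

Exact recovery of the model is impossible over $\mathcal P_n$. We can still ask that every large enough effect be found and that no false effect be reported. The next theorem gives the size required. Put $\rho_n=n^{-2d/(4d+1)}+r_n$.

\begin{thm}\label{thm:ident} (Identification) Suppose $p_2\le p_1$.

(a) If $d\ge9/8$, there is a rule labelling each coefficient as zero, constant or varying for which the following hold simultaneously, with probability tending to one uniformly over $\mathcal P_n$:
\begin{itemize}
\item every zero coefficient is labelled zero, and no constant coefficient is labelled varying;
\item no coefficient with $\|\beta_{0j}\|\ge L^C\rho_n$ is labelled zero;
\item every coefficient with $\|\beta_{0j}\|_c\ge L^C\rho_n$ is labelled varying.
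\end{itemize}

(b) Let $d>1/2$ and $\eta\in(0,1)$. Consider any tests, within $\mathcal P_n$, of $\beta_{01}=0$ against $\|\beta_{01}\|_c\ge n^{-\eta}\min(1,\rho_n)$. The sum of their two maximal error probabilities has lower limit at least one.
\end{thm}

The three upper bounds follow from one expansion.

\begin{prop}\label{prop:exp} (Expansion) Suppose $p_1\le n^{2d/(2d+1)}$, $p_2\le N/4$, $J\le n^{2/3}$ and $Q\ge d'$. For large $n$ and every distribution in $\mathcal P_n$, with probability at least $1-3e^{-2L}$ we have $\|T\|\le C/\sqrt n$ and
\[\|\hat\beta_1-\Pi\beta_{01}-T\epsilon\|\le L^C\Big\{r_n+\frac{p_2}n1(p>N/4)\Big\}+C\gamma\sqrt{\frac Jn}+\frac1n .\]
\end{prop}

\section{Least favorable priors}
The design will be spread over many cells, most of which contain no observation. If cells with a larger regression function are more likely to be observed, the responses are shifted, as in sample selection models \citep{heckman79}. We arrange that this shift cannot be told apart from a change in $\beta_{01}$. There are two obstacles. No cell may actually be removed, because of (c1). Also, the shift involves all the covariates, while only $p_1$ of them may have nonzero coefficients.

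Fix $\eta\in(0,1)$. Let $B=n^{\eta/(4d)}$ and $q=\lceil16d/\eta\rceil$, so that $B^q\ge n^4$. Let $f(t)$ be either $1$ or $1+t$. We treat three cases together.
\begin{itemize}
\item[] Case 1: $\log n<p_1\le n^{1-1/(2d)}$.
\item[] Case 2: $n^{1-1/(2d)}<p_1\le n$.
\item[] Case 3: $\sqrt n\le p_2\le n$ and $p\ge n^{1+\eta}$.
\end{itemize}
Let $M$ be a power of two, in $(m/8,m/4]$ in Cases 1 and 2, and in $[Bn,2Bn)$ in Case 3. Then $2M\le p$ for large $n$. For this construction we redefine $K$, and set
\[K=\lceil Bn/M\rceil,\qquad\tau=\min\{K^{-d},M^{-1/2}\}/\log n .\]
Let $(H_{lj})$, $1\le l\le M$, $0\le j<M$, be a Hadamard matrix with $H_{l0}=1$.

\textit{The design.} We use two partitions $\mathcal I_0,\mathcal I_1$ of $[0,1]$. In Cases 1 and 2, $\mathcal I_e$ is induced by the grid $(k+e/2)/K$, with $k$ an integer. Fix a smooth function $\omega$ with values in $[0,1]$, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. Let $\omega_I$ be its copy on the grid interval containing $I$. In Case 3 each partition consists of its own copy of $[0,1]$, and $\omega_I\equiv1$.

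A \emph{cell} is a pair $(I,l)$ with $I\in\mathcal I_0\cup\mathcal I_1$ and $l\in[M]$. It has a weight $\pi_{Il}\in[1,2]$. Draw $(t,e,l)$ with density proportional to $\pi_{Il}$, where $I$ is the member of $\mathcal I_e$ containing $t$. Besides $X_1$ there are two blocks of $M-1$ covariates, and we set
\[X_1=\omega_I(t)/f(t),\qquad X_{(e,j)}=H_{lj},\qquad X_{(1-e,j)}=0,\qquad1\le j<M.\]
The remaining covariates are independent random signs with zero coefficients. The errors are standard normal.

\textit{The prior on the weights.} Let $g_{Ij},z_{Ij}$ be independent standard normal variables, and put
\[h_{Il}=g_{I0}+M^{-1/2}\sum_{j\ge1}H_{lj}g_{Ij}.\]
Let $\psi$ be the polynomial of degree at most $q$ with
\begin{equation}\label{eqn:psi}
\int_1^2\psi(\pi)d\pi=1,\qquad\int_1^2\pi^k\psi(\pi)d\pi=0,\quad1\le k\le q.
\end{equation}
Fix a smooth function $\varsigma$ with compact support and $\varsigma(x)=x$ on $[-1,1]$. Put $\chi(h)=\exp\{c_0\varsigma(h/\log n)\}$ and $c=c_0/\log n$, so that $\chi'=c\chi$ for $|h|\le\log n$. Given $g$, the weights are independent, and $\pi_{Il}$ has density
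\begin{equation}\label{eqn:kernel}
\psi(\pi)+\chi(h_{Il})\{1-\psi(\pi)\},\qquad\pi\in[1,2].
\end{equation}
This equals $1+(\chi-1)(1-\psi)$, so it is a probability density if the constant $c_0>0$ is small enough. By (\ref{eqn:psi}), its first $q$ moments depend on $h_{Il}$ as if the cell were deleted or retained at random, with a retention probability proportional to $\chi(h_{Il})$.

\textit{The prior on the coefficients.} Each covariate $(e,j)$ receives a pair $(\alpha_{ej},v_{ej})$ with $v_{ej}\ge\alpha_{ej}^2$, and
\begin{equation}\label{eqn:coef}
\beta_{(e,j)}=\sum_{I\in\mathcal I_e}b_{Ij}\omega_I,\qquad b_{Ij}=\tau\big\{\alpha_{ej}g_{Ij}+(v_{ej}-\alpha_{ej}^2)^{1/2}z_{Ij}\big\}.
\end{equation}
The pair $(0,0)$ gives a zero coefficient. Let $U$ be the uniform law on $[-1/4,1/4]\times[1/2,1]$ and let $\nu=(1-\xi)\delta_{(0,0)}+\xi U$. Let $\nu^*_\pm$ be the law of $(\alpha\pm\alpha_*,v+\alpha_*^2)$ when $(\alpha,v)$ has law $\nu$. For $\alpha_*\le1/4$ these shifted pairs are admissible in (\ref{eqn:coef}).

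In Case 2 take $\xi=0$, $\alpha_*=1/4$ and $\nu_\pm=\nu_\pm^*$. In Case 1 take $\xi=p_1/(8M)$, and in Case 3 take $\xi=p_2/(8M)$. In these two cases $\nu_\pm^*$ is not sparse. However, for $\alpha_*=c_1\xi$ with $c_1$ a small constant, Lemma \ref{lem:match} gives laws $\nu_\pm$ that put mass $1-\xi$ at $(0,0)$ and have the same moments as $\nu^*_\pm$ up to degree $q$.

Under the prior $\Lambda_\pm$ the pairs are drawn from $\nu_\pm$, independently of each other and of $(g,z,\pi)$. We set $\beta_{01}=0$ under $\Lambda_+$ and $\beta_{01}=\theta_nf$ under $\Lambda_-$, where
\[\theta_n=2c\,\alpha_*\tau\sqrt M.\]

\begin{prop}\label{prop:low} (Indistinguishable priors) Both priors give $\mathcal P_n$ probability tending to one. The total variation distance between the two mixture laws of $n$ observations tends to zero. For large $n$, $\theta_n\ge n^{-3\eta/4}\min(1,r_n)$ in Cases 1 and 2, and $\theta_n\ge n^{-3\eta/4}p_2/n$ in Case 3.
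\end{prop}

\section{An example}
For $p\ge n^{1-1/(2d)}$, formula (\ref{eqn:r}) reads
\[
r_n=\left\{\begin{array}{ll}
p_1\,n^{-1+1/(4d)}&\mbox{if }p_1\le n^{1-1/(2d)},\\[2pt]
\sqrt{p_1}\,(p_1/n)^d&\mbox{if }p_1\ge n^{1-1/(2d)}.
\end{array}\right.
\]
Adding candidate covariates beyond $n^{1-1/(2d)}$ thus leaves $r_n$ unchanged. Take $p_2=0$. Knowing which coefficients are nonzero then amounts to setting $p=p_1$, which gives the second expression for all $p_1$. This knowledge improves the exponent for a constant coefficient exactly when $p_1=n^x$ with $1/2-1/(4d)<x<1-1/(2d)$.

Now let $d=2$ and $p\ge n^{3/4}$. The minimax error for a constant coefficient is $n^{y+o(1)}$, where
\[
y=\left\{\begin{array}{ll}
-1/2,&0\le x\le3/8,\\
x-7/8,&3/8\le x\le3/4,\\
5x/2-2,&3/4\le x\le4/5,\\
0,&x\ge4/5.
\end{array}\right.
\]
At $x=3/5$ the exponent is $-1/2$ when the positions are known and $-11/40$ when they are not, while the debiasing remainder has exponent $-1/5$. In the least favorable priors for this case, every nuisance coefficient is uniformly smaller than $n^{-1/2}$. Together they still conceal a coefficient of size almost $n^{-11/40}$. Table \ref{tab:ex} shows how many varying coefficients each task tolerates.

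\begin{table}[h]
\caption{Largest $x$ for which the exponent of the one-covariate problem is retained, with $p_1=n^x$ and $d=2$. The column ``debiasing'' compares $p_1n^{-4/5}$ with the target rate. The last two columns are sharp.\label{tab:ex}}
\vspace{0.1in}
\centering
\begin{tabular}{lcccc}
\hline\hline
&&&\multicolumn{2}{c}{positions}\\
\cline{4-5}
task&rate&debiasing&unknown&known\\
\hline
estimate a constant coefficient&$n^{-1/2}$&$3/10$&$3/8$&$3/5$\\
test constancy&$n^{-4/9}$&$16/45$&$31/72$&$28/45$\\
estimate a varying coefficient&$n^{-2/5}$&$2/5$&$19/40$&$16/25$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
We have determined how an unknown set of varying coefficients limits what can be learned about any single coefficient. The same quantity $r_n$ appears in parametric estimation, nonparametric estimation and identification.

Several questions remain. Our results do not give the exponent when $\log p$ is a positive power of $n$, and Theorem \ref{thm:ident}(a) does not cover $1/2<d<9/8$. The estimator uses $d$, $p_1$ and $p_2$, and it searches over subsets unless $m=p$. We do not know whether the rate can always be reached in polynomial time. Finally, the least favorable designs are discrete given $t$ and change quickly with $t$. Faster rates may be possible if the covariates are Gaussian, or if their projections are smooth in $t$ as assumed by \cite{lian10}.

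\section*{Appendix}
We use three known facts.

(F1) \citep{rz13}. Let $Z$ have $n$ independent and identically distributed rows in $R^P$, with bounded entries and a second moment matrix $\Sigma$ whose eigenvalues are bounded away from zero. Suppose $n\ge Ck\log P\,\log^3(Ck\log P)$. Then, with probability at least $1-2e^{-n/(Ck)}$, every $b$ with at most $k$ nonzero entries satisfies $\|\Sigma^{1/2}b\|/2\le\|Zb\|/\sqrt n\le3\|\Sigma^{1/2}b\|/2$. The constant $C$ depends only on the two bounds.

(F2) Let $W$ be a linear map of rank at most $k$ that depends only on the $(X_i,t_i)$. Under (c2), $\|W\epsilon\|\le C\|W\|\sqrt{k+x}$ with probability at least $1-e^{-x}$. This follows from a union bound over a $1/2$-net of the unit sphere of the range.

(F3) Let $V_x$ be Gaussian, with mean $u_x$ and covariance $\Gamma_x$ affine in $x$. If $\Phi$ is smooth with bounded derivatives, then
\[\frac d{dx}E\Phi(V_x)=\dot u^TE\nabla\Phi(V_x)+\frac12\,\mbox{tr}\{\dot\Gamma\,E\nabla^2\Phi(V_x)\}.\]

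\textit{Proof of Proposition \ref{prop:exp}.} Note that $p_1\le m\le n^{2d/(2d+1)}$ and $N/(24m)\le K\le N/(12m)$. If $\gamma\ne0$ then $m\ge n^{1-1/(2d)}$, so $(m/n)^d\ge n^{-1/2}$ and
\begin{equation}\label{eqn:gam}
p_1/n\le p_1/\sqrt{mn}=\gamma\sqrt{p_1/n}\le r_n .
\end{equation}

\textit{Step 1. The weights.} By (c3) and Bernstein's inequality, $n_I\asymp n/J$ for all $I$, outside an event of probability $2J\exp(-n^{1/3}/C)$. Condition on which observations fall in each interval. The rows of $Z_I$ are then independent and identically distributed with bounded entries. By (c1) and (c3), their second moment matrix has eigenvalues in $[\kappa^{-3},\kappa^3]$. Apply (F1) with $k=\lceil N/J\rceil$, noting that $n_I/k\asymp L^5$ and $\log(p\bar K)\le CL$. With total probability at least $1-e^{-2L}$,
\begin{equation}\label{eqn:riesz}
\|b\|/C\le\|Z_Ib\|_I\le C\|b\|
\end{equation}
for all $I$ and all $b$ with at most $\lceil N/J\rceil$ nonzero entries. We work on this event.

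We have $|A_0|\le N/(4J)$ and $|S|Q\le3mQ\le N/(4J)$. Hence $|A(S)|\le N/(2J)$, and all the weights exist by Lemma \ref{lem:bal}. Since $w_{Ik}$ vanishes on $A_0$, (\ref{eqn:balance}) gives
\[\|(w_{Ik})_{A(S)}\|\le C\sqrt{J/N}\sqrt{p_1Q}\le C\sqrt{p_1/m}.\]
If $m=p$ this vector is zero, because $A(S)=A_0$. In both cases $\|a_{IkS}\|_I\le C\gamma$. The $\varphi_{Ik}$ are orthogonal with squared norm $1/J$, and $n_I\asymp n/J$, so
\[\|T\|\le C/\sqrt n,\qquad\|T_S\|\le C\gamma/\sqrt n.\]
Both maps have rank at most $d'J$.

Let $w_{IkS}$ be the unit vector of column $(1,k)$ minus $Z_I^T(a_{Ik}+a_{IkS})/n_I$. It is the sum of $(w_{Ik})_{A(S)^c}$ and the imbalance of the second round. Since $\gamma\le1$,
\begin{equation}\label{eqn:imb}
(w_{IkS})_{A(S)}=0,\qquad\|w_{IkS}\|_\infty\le C\sqrt{J/N}.
\end{equation}

\textit{Step 2. The initial estimator.} There are at most $(p+1)^{2p_1}$ sets $S$ and at most $(p+1)^{2s}$ pairs $(S,D)$. The projection in (\ref{eqn:con2}) has rank at most $2p_2$. By (F2), $\epsilon$ satisfies (\ref{eqn:con1}) and (\ref{eqn:con2}) in place of $R$ with probability at least $1-2e^{-2L}$. Then $\beta_0$ is feasible, so $\tilde\beta$ exists.

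Put $\Delta=\beta_0-\tilde\beta$ and $x=R-\epsilon$, so that $x_i=X_i^T\Delta(t_i)$. The vector $x$ satisfies the constraints with $2C_2$ in place of $C_2$. Since $\beta_0$ and $\tilde\beta$ lie in $\mathcal B$, there is $S\in\mathcal S$ such that the $\Delta_j$ with $j\notin S$ are constant and at most $2p_2$ of them are nonzero. Fix this $S$. From (\ref{eqn:est}),
\begin{equation}\label{eqn:dec}
\hat\beta_1-\Pi\beta_{01}-T\epsilon=-T_Sx+\{(T+T_S)x-\Pi\Delta_1\}.
\end{equation}
By (\ref{eqn:con1}) and (\ref{eqn:gam}), $\|T_Sx\|\le C\gamma\sqrt{J/n}+C\sqrt Lr_n$.

\textit{Step 3. The remaining bias.} Let $\delta_I$ hold the coefficients of $\Delta$ on $I$ in the basis $\varphi_{Ik}$, $k\le\bar K$. After the change of variable, each $\Delta_j$ has H\"older constant at most $2J^{-d}$. By Lemma \ref{lem:basis} and the choice of $\bar K$, $x_i=(Z_I\delta_I)_i+O(n^{-2})$ for $t_i\in I$. The coefficient of $\varphi_{Ik}$ in the braces of (\ref{eqn:dec}) is therefore $-w_{IkS}^T\delta_I+O(n^{-2})$. By (\ref{eqn:imb}), the term in braces has norm at most
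\begin{equation}\label{eqn:bias}
C\sqrt{J/N}\max_I\|(\delta_I)_{A(S)^c}\|_1+Cn^{-2}.
\end{equation}

Write $(\delta_I)_{A(S)^c}=\delta'+\delta''$. Here $\delta'$ holds the entries $(j,k)$ with $j\in S$ and $k>Q$, and $\delta''$ holds the constants outside $A(S)$. Lemma \ref{lem:basis} gives
\[\|\delta'\|\le C\sqrt{p_1}K^{-d},\qquad\|\delta'\|_1\le Cp_1\sqrt QK^{-d}.\]
So $\delta'$ contributes at most $Cp_1\sqrt{K/N}K^{-d}\le CL^{5d}r_n$ to (\ref{eqn:bias}).

The vector $\delta''$ is zero unless $J=1$ and $A_0=\emptyset$. In that case $p>N/4$ and $m<p$. Let $D$ be the support of $\delta''$ and put $P'=P_{A(S)\cup D}-P_{A(S)}$. This projection annihilates the columns in $A(S)$, and $P'Z_I\delta''=Z_I\delta''-P_{A(S)}Z_I\delta''$. Since $|A(S)\cup D|\le N$, (\ref{eqn:riesz}) gives $\|\delta''\|\le C\|P'Z_I\delta''\|_I$. Now use (\ref{eqn:con2}) for $x$ and the last claim of Lemma \ref{lem:bal} for $\delta'$. This yields
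\[\|\delta''\|\le C\{\sqrt{sL/n}+\|\delta'\|+\|\delta'\|_1/\sqrt N\}\le C\{\sqrt{sL/n}+\sqrt{p_1}K^{-d}\}.\]
As $\|\delta''\|_1\le\sqrt{2p_2}\|\delta''\|$, the contribution of $\delta''$ to (\ref{eqn:bias}) is at most
\[L^C\{s/n+\sqrt{p_1p_2/n}\,(m/n)^d\}.\]
If $m=n^{1-1/(2d)}$, the second term is at most $s/n$. If $m=p_1$, it is at most $r_n$, because $p_2\le n$. Finally $s/n\le r_n+p_2/n$ by (\ref{eqn:gam}). $\Box$\\

\textit{Proof of Proposition \ref{prop:low}.}

\textit{Step 1. The conditions and the size of $\theta_n$.} The density of $t$ lies in $[1/2,2]$. Given $t$, each $(e,l)$ has probability between $1/(4M)$ and $1/M$. By the orthogonality of $H$, for real numbers $u_0,\ldots,u_{M-1}$,
\[\frac1M\sum_l\Big\{u_0\frac{\omega_I(t)}{f(t)}+\sum_{j\ge1}H_{lj}u_j\Big\}^2=u_0^2\frac{\omega_I(t)^2}{f(t)^2}+\sum_{j\ge1}u_j^2 .\]
For every $t$, $\omega_I(t)=1$ for at least one of the two intervals containing $t$. So the eigenvalues of $E(XX^T|t)$ lie in $[1/16,2]$, and (c1)-(c3) hold.

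There are polynomially many Gaussian variables, so $\max|b_{Ij}|\le C\tau\sqrt{\log n}=o(K^{-d})$ with probability tending to one. The $\omega_I$ of one partition have disjoint supports. Hence the functions (\ref{eqn:coef}) satisfy the bounds defining $\mathcal B$. So does $\theta_nf$, since $\theta_n\rightarrow0$.

In Case 2 there are at most $2M-1\le p_1$ nonzero coefficients. In Case 1 the number of nonzero functions (\ref{eqn:coef}) is binomial with mean at most $p_1/4$, so it is below $p_1$ with probability tending to one. Case 3 is the same with $p_2$, and there the functions are constant. This proves (c4).

Up to constants, $\theta_n\log^2n$ equals $B^{-d}r_n$, $\min(1,B^{-d}r_n)$ and $p_2/(Bn)$ in the three cases. Since $B^d=n^{\eta/4}$ and $B\le n^{\eta/2}$, the bounds on $\theta_n$ follow. We also record that
\begin{equation}\label{eqn:small}
\sqrt n\,\tau\log n\le B^{-1/2}\quad\mbox{in Cases 1 and 3}.
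\end{equation}
In Case 1 this holds because $K^{-d}\le B^{-d}(m/n)^d\le B^{-d}n^{-1/2}$. In Case 3 it holds because $M\ge Bn$.

\textit{Step 2. Poisson sampling.} Given the parameters, let the index values in cell $(I,l)$ form a Poisson process on $I$ with intensity $n\pi_{Il}/M$, independently across cells. The total number $n'$ of observations is Poisson with mean in $[2n,4n]$. Given $n'$, the observations in random order are a sample from the law in Section 4. We can keep the first $n$ of them, except on an event whose probability tends to zero uniformly. So it suffices to compare the two mixtures under Poisson sampling. The independent random signs can be ignored.

The number of observations in cell $(I,l)$ has mean $\lambda_I\pi_{Il}$, where
\[\lambda_I=n|I|/M\le1/B,\qquad\sum_{I,l}\lambda_I=2n.\]
The responses in this cell are $\omega_I(t)\mu_{Il}+\epsilon$, with
\[\mu_{Il}=\theta+\sum_{j\ge1}H_{lj}b_{Ij}.\]
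Here $\theta=0$ under $\Lambda_+$ and $\theta=\theta_n$ under $\Lambda_-$.

\textit{Step 3. Replacing $\nu_\pm$ by $\nu_\pm^*$.} This step is needed only in Cases 1 and 3. Condition on $g$, the weights and all the $(X_i,t_i)$. Their joint law does not involve $\nu_\pm$. The response vector is a fixed vector plus $\epsilon+\sum_{e,j}V_{ej}$, where $V_{ej}$ has entries $X_{i,(e,j)}\beta_{(e,j)}(t_i)$. The $V_{ej}$ are conditionally independent.

By (\ref{eqn:coef}), a moment of $V_{ej}$ of degree at most $q$, computed over $z$, is a polynomial in $(\alpha_{ej},v_{ej})$ of degree at most $q$. So these conditional moments agree under $\nu_\pm$ and $\nu_\pm^*$.

Let $\phi$ be measurable with $|\phi|\le1$. The $k$th derivative of $y\mapsto E\phi(\epsilon+y)$ in a unit direction $u$ is $E\{\phi(\epsilon+y)\mathrm{He}_k(u^T\epsilon)\}$, where $\mathrm{He}_k$ is the Hermite polynomial. This is bounded by $\sqrt{k!}$. By Taylor's formula, changing the law of one pair changes the law of the data in total variation by at most $C$ times the sum of $E\|V_{ej}\|^{q+1}$ under the two laws.

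Under either law, $\|V_{ej}\|\le C\sqrt{n'}\,\tau\max_I(|g_{Ij}|+|z_{Ij}|)$. Removing the conditioning and using (\ref{eqn:small}),
\[E\|V_{ej}\|^{q+1}\le C(\tau\sqrt{n\log n})^{q+1}\le CB^{-q/2}\le Cn^{-2}.\]
We change the pairs one at a time. The total cost is at most $CMn^{-2}\rightarrow0$.

\textit{Step 4. Adding the missing column.} Add $b_{I0}=\pm\alpha_*\tau M^{-1/2}g_{I0}$ to every $\mu_{Il}$, with the sign of the prior. Given everything except the errors, this shifts a standard normal vector. The expected squared length of the shift is at most
\[4n\tau^2/M\le4K\tau^2\le4K^{1-2d}/\log^2n\rightarrow0,\]
since $d>1/2$. So each mixture again changes by $o(1)$. The modified laws need not belong to the model, as they are used only for this comparison.

\textit{Step 5. The selection identity.} Write the pairs as $(\alpha_{ej}\pm\alpha_*,v_{ej}+\alpha_*^2)$, where $(\alpha_{ej},v_{ej})$ now has law $\nu$, and condition on the $(\alpha_{ej},v_{ej})$. Under both signs the array $(\mu,h)$ is Gaussian, with independent blocks for different $I$. The covariance matrix of $\mu$ does not depend on the sign, and neither does that of $h$. Since $\sum_{j\ge0}H_{lj}H_{l'j}=M1(l=l')$, for $I\in\mathcal I_e$ we have
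\[\mbox{Cov}(\mu_{Il},h_{Il'})=\frac{\tau}{\sqrt M}\sum_{j\ge1}\alpha_{ej}H_{lj}H_{l'j}\pm\alpha_*\tau\sqrt M\,1(l=l').\]
Join the two Gaussian laws by replacing $\pm\alpha_*$ in this formula with $x\in[-\alpha_*,\alpha_*]$, and giving every $\mu_{Il}$ the mean $c\tau\sqrt M(\alpha_*-x)$. The intermediate covariance matrices are convex combinations of the two extreme ones, so they are valid.

Let $\phi$ be a function of the data with $|\phi|\le1$, and let $\Phi(\mu,h)$ be its conditional expectation. By (F3),
\begin{equation}\label{eqn:interp}
\frac d{dx}E\Phi=\tau\sqrt M\sum_{I,l}E\Big\{\frac\partial{\partial\mu_{Il}}\Big(\frac\partial{\partial h_{Il}}-c\Big)\Phi\Big\}.
\end{equation}
Given $(\mu,h)$ the cells are independent. Each term of (\ref{eqn:interp}) therefore acts on the law of a single cell. Drop the subscripts, and let $\|\cdot\|_{TV}$ be the total variation norm of a signed measure. By (\ref{eqn:kernel}), the law of the data in the cell is
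\[F(\mu,h)=\int_1^2G(\pi,\mu)\big[\psi(\pi)+\chi(h)\{1-\psi(\pi)\}\big]d\pi,\]
where
\[G(\pi,\mu)=\sum_{k\ge0}e^{-\lambda\pi}\frac{(\lambda\pi)^k}{k!}D_\mu^{\otimes k}\]
and $D_\mu$ is the law of $(t,\omega_I(t)\mu+\epsilon)$ with $t$ uniform on $I$. All derivatives of $F$ are bounded in total variation, which justifies the use of (F3). We have
\[(\partial_h-c)F=(\chi'-c\chi)\int_1^2G\,(1-\psi)\,d\pi-c\int_1^2G\,\psi\,d\pi .\]
Since $\|\partial_\mu D_\mu^{\otimes k}\|_{TV}\le k$, we have $\|\partial_\mu G\|_{TV}\le2\lambda$. So the $\mu$-derivative of the first term has norm at most $C\lambda1(|h|>\log n)$.

In the second term, expand $e^{-\lambda\pi}=\sum_i(-\lambda\pi)^i/i!$. The terms with $k=0$ do not depend on $\mu$. Those with $1\le k+i\le q$ vanish by (\ref{eqn:psi}). Hence
\[\Big\|\partial_\mu\int_1^2G\,\psi\,d\pi\Big\|_{TV}\le C\sum_{k\ge1,\;k+i>q}\frac{k(2\lambda)^{k+i}}{k!\,i!}\le C\lambda^{q+1}.\]

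Each $h_{Il}$ is centered normal with variance at most $2$, and $\tau\sqrt M\le1$. Summing over the cells, (\ref{eqn:interp}) is bounded in absolute value by
\[Cn\{B^{-q}+\exp(-\log^2n/4)\}.\]
This tends to zero uniformly in $\phi$, $x$ and the pairs. Integrating over $x$, averaging over the pairs, and adding the errors of Steps 2-4 completes the proof. $\Box$\\

\textit{Proof of Theorem \ref{thm:const}.} (a) If $p_1>n^{2d/(2d+1)}$ then $r_n>1$. If $p_2>N/4$ then $p>n/L^6$ and $p_2/n>L^{-6}$. In both cases the claim is trivial for large $C$. Otherwise Proposition \ref{prop:exp} applies with $J=1$. By (F2), $\|T\epsilon\|\le C\sqrt{L/n}$ with probability tending to one. Since $\int\Pi\beta_{01}=\theta$, the claim follows.

(b) Passing to subsequences, it suffices to treat each of the three terms when it is the largest. For $n^{-1/2}$, let the covariates be independent signs, let $t$ be uniform, and let all other coefficients vanish. The laws with $\theta=0$ and $\theta=n^{-1/2-\eta/2}$ are at total variation distance $o(1)$. This also covers $r_n$ when $p_1\le\log n$, since then $r_n\le\sqrt{p_1/n}$, and it covers $p_2/n$ when $p_2<\sqrt n$.

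The classes increase with $p_1$ and $p_2$, and the rate is capped at one. So we may assume $p_1,p_2\le n$. The remaining situations are Cases 1-3, and we apply Proposition \ref{prop:low} with $f=1$. Comparing $\hat\theta$ with $\theta_n/2$ gives a test between the two priors, whose error probabilities must sum to at least $1-o(1)$. Under one of the priors, therefore, $|\hat\theta-\theta|\ge\theta_n/2$ with probability at least $1/2-o(1)$. $\Box$\\

\textit{Proof of Theorem \ref{thm:vary}.} For the upper bound, replace $(p_1,p_2)$ by $(s,0)$. This enlarges the class and changes $r_n$ by a bounded factor. We may assume $r_n\le1$, so that $m\le n^{2d/(2d+1)}$. Take
\[J=\lfloor\min\{n^{1/(2d+1)},N/(12d'm)\}\rfloor.\]
Then $Q\ge d'$ and $J\ge n^{1/(2d+1)}/L^6$ for large $n$. Also $\|\Pi\beta_{01}-\beta_{01}\|\le CJ^{-d}$, and (F2) gives $\|T\epsilon\|\le C\sqrt{(J+L)/n}$ with probability tending to one. Proposition \ref{prop:exp} gives the bound.

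In the lower bound, the term $r_n$ follows from Theorem \ref{thm:const}(b), because $|\int\hat\beta_1-\theta|\le\|\hat\beta_1-\beta_{01}\|$. For the other term, use the design of independent signs above. Then $X_{i1}Y_i$ follows an ordinary Gaussian regression on $t_i$. In that problem, for every estimator, the worst-case probability that the error exceeds a small multiple of $n^{-d/(2d+1)}$ tends to one \citep{stone82}. $\Box$\\

\textit{Proof of Theorem \ref{thm:ident}.} (a) Replace $(p_1,p_2)$ by $(s,0)$ and split the sample into two halves. These changes affect $\rho_n$ by a bounded factor, and we write $n$ for the size of each half. If $r_n>1$, label every coefficient zero. Otherwise take
\[J=\lfloor\min\{n^{2/(4d+1)},N/(12d'm)\}\rfloor .\]
For large $n$ the second entry can be the smaller only if $m=p_1$, and then $J^{-d}\le L^Cr_n$. So $J^{-d}\le L^C\rho_n$ in all cases. Also $\sqrt J/n\le\rho_n^2$.

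Next we check that $\gamma\sqrt{J/n}\le\rho_n$. Assume $\gamma\neq0$. If $J\le p_1$, this follows from (\ref{eqn:gam}). If $J>p_1$, then
\[\gamma^2J/n\le J^2n^{-2+1/(2d)}\le\sqrt J/n,\]
because $3/(4d+1)+1/(2d)\le1$ for $d\ge9/8$.

Compute (\ref{eqn:est}) on each half and subtract its integral. By Proposition \ref{prop:exp}, the two results are $u+x_1+y_1$ and $u+x_2+y_2$. Here $u=\beta_{01}-\int\beta_{01}$, and $y_i$ is the centered version of $T\epsilon$ from half $i$. With probability at least $1-Ce^{-2L}$, both $\|x_i\|$ are at most $\bar\rho=L^{C_3}\rho_n$, for a constant $C_3\ge1$. Let $W$ be the inner product of the two results.

The halves are independent. Apply (F2) to $\|y_2\|$, and then to each half conditionally on the other. With probability at least $1-Ce^{-2L}$,
\begin{eqnarray*}
|W-\langle u+x_1,u+x_2\rangle|&\le&|\langle y_1,u+x_2+y_2\rangle|+|\langle u+x_1,y_2\rangle|\\
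&\le&C\sqrt{L/n}\,\big\{\|u\|+\bar\rho+\sqrt{(J+L)/n}\big\}\\
&=&o(\|u\|^2+\bar\rho^2).
\end{eqnarray*}
If $u=0$, then $W\le2\bar\rho^2$. If $\|u\|\ge5\bar\rho$, then $\langle u+x_1,u+x_2\rangle\ge14\|u\|^2/25$, and so $W>2\bar\rho^2$. This gives a test of constancy. The same statistic without centering gives a test of $\beta_{01}=0$.

Apply both tests to every coefficient. Label it varying if the first test rejects, constant if only the second rejects, and zero otherwise. The total failure probability is at most $Cpe^{-2L}\rightarrow0$.

(b) For the term $r_n$ with $p_1>\log n$, reduce to $p_1\le n$ and use Proposition \ref{prop:low} with $f(t)=1+t$. Then $\beta_{01}=0$ under $\Lambda_+$, while $\|\beta_{01}\|_c=\theta_n/\sqrt{12}$ under $\Lambda_-$. If $p_1\le\log n$, the other term of $\rho_n$ is the larger one.

That term is the classical testing rate \citep{ingster93}, and we recall the argument. Use the design of independent signs. Let $J=\lceil n^{2/(4d+1)}\rceil$ and $a=n^{-\eta/2}J^{-d}$. Take $\beta_\sigma(t)=a\sum_{i=0}^{J-1}\sigma_i\omega'(Jt-i)$ with independent random signs $\sigma_i$. These functions are admissible for large $n$, and $\|\beta_\sigma\|_c\asymp a$. The second moment of the likelihood ratio of the mixture is
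\[E_{\sigma,\sigma'}\Big(\int_0^1e^{\beta_\sigma\beta_{\sigma'}}\Big)^n\le\exp\{C(n^2a^4/J+na^4)\}\rightarrow1.\]
So the mixture is at total variation distance $o(1)$ from the null law. $\Box$\\

We finish with the three lemmas used above.

\begin{lem}\label{lem:basis} There is a uniformly bounded orthonormal basis $\varphi_1\equiv1,\varphi_2,\ldots$ of $L_2[0,1]$ whose first $d'$ elements span the polynomials of degree less than $d'$, with the following property. If $|u^{(d'-1)}(t)-u^{(d'-1)}(t')|\le\ell|t-t'|^{d-d'+1}$, then the coefficients $u_k$ of $u$ satisfy, for $Q\ge d'$,
\[\Big(\sum_{k>Q}u_k^2\Big)^{1/2}\le C\ell Q^{-d},\qquad\sum_{k>Q}|u_k|\le C\ell Q^{1/2-d}.\]
\end{lem}
\textit{Proof.} We rotate the multiwavelets of \cite{alpert93} within each level. Let $\mathcal V_i$ be the space of piecewise polynomials of degree less than $d'$ on $2^i$ equal intervals. Begin with the Legendre basis of $\mathcal V_0$. Let $\zeta_1,\ldots,\zeta_{d'}$ be an orthonormal basis of $\mathcal V_1\ominus\mathcal V_0$, extended by zero. With $H$ a Hadamard matrix of order $2^i$, the functions $\sum_jH_{lj}\zeta_k(2^it-j)$ form an orthonormal basis of $\mathcal V_{i+1}\ominus\mathcal V_i$. They are uniformly bounded, because the summands have disjoint supports.

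By Taylor's formula, $u$ is within $C\ell2^{-id}$ of $\mathcal V_i$, which has dimension $d'2^i$. This gives the first bound. The second follows from the Cauchy-Schwarz inequality on dyadic blocks, since $d>1/2$. $\Box$

\begin{lem}\label{lem:bal} Suppose (\ref{eqn:riesz}) holds, and $N/J\ge4$. If $|A|\le N/(2J)$, then (\ref{eqn:balance}) has a solution for every $u$. Moreover $\|Z_Ib\|_I\le C(\|b\|+\sqrt{J/N}\|b\|_1)$ for every $b$.
\end{lem}
\textit{Proof.} Let $k'=\lfloor N/(2J)\rfloor$. Split $A^c$ into blocks $D_1,D_2,\ldots$ of size $k'$, in decreasing order of the absolute entries of $b$. Then $\sum_{i\ge2}\|b_{D_i}\|\le\|b_{A^c}\|_1/\sqrt{k'}$. With $A=\emptyset$, this and (\ref{eqn:riesz}) give the last claim. Applying (\ref{eqn:riesz}) to $b_{A\cup D_1}$ and to each later block gives
\[\|b\|\le C\{\|Z_Ib\|_I+\sqrt{J/N}\|b_{A^c}\|_1\}.\]
So the linear functional $(Z_Ib,b_{A^c})\mapsto u^Tb$ is well defined, and it is bounded by $C\|u\|$ times the norm in braces. By the Hahn-Banach theorem it extends to all pairs of vectors with the same bound. That is,
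\[u^Tb=\langle a,Z_Ib\rangle_I+w^Tb\quad\mbox{for all }b,\]
with $\|a\|_I\le C\|u\|$, $w_A=0$ and $\|w\|_\infty\le C\|u\|\sqrt{J/N}$. $\Box$

\begin{lem}\label{lem:match} There is $c_1\in(0,1/4]$, depending only on $q$, with the following property. If $0<\xi\le1$ and $\alpha_*=c_1\xi$, there are probability laws $U_\pm$ on the support of $U$ such that $\nu_\pm=(1-\xi)\delta_{(0,0)}+\xi U_\pm$ has the same moments as $\nu_\pm^*$ up to degree $q$.
\end{lem}
\textit{Proof.} Give the polynomials $u(\alpha,v)$ of degree at most $q$ the inner product of $L_2(U)$. All norms on this finite-dimensional space are equivalent. By the mean value theorem, the functional
\[u\mapsto\xi^{-1}\int\{u(\alpha\pm\alpha_*,v+\alpha_*^2)-u(\alpha,v)\}\,d\nu\]
has norm at most $Cc_1$. It is represented by a polynomial $u_\pm$ with $|u_\pm|\le Cc_1$ on the support of $U$. Taking $u=1$ shows that $\int u_\pm dU=0$. For small $c_1$, $dU_\pm=(1+u_\pm)dU$ is therefore a probability law, and $\int u\,d\nu_\pm=\int u\,d\nu_\pm^*$ for every such $u$. $\Box$

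\end{document}
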